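# HOW MANY SUBSPACES CAN K-SPLITS SPLIT?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

K-SPLITS is the best-performing heuristic proposed for subspace splitting, the problem of deciding which of K known subspaces produced each entry of a vector. This paper asks how large K can be when entries are plentiful. For random r-dimensional subspaces and a small assignment threshold, the answer is eight. If K ≤ 8, then O(r) entries suffice for K-SPLITS to recover the partition exactly, whatever the sizes and magnitudes of the classes. If K ≥ 9, it fails on balanced classes, even with unlimited data and exponentially many random restarts. The same barrier stops iteratively reweighted least squares under every schedule of nonincreasing weights whose scale stays bounded below. It appears exactly when the share of a class falls under an algebraic constant, 0.1147…. The barrier disappears when the threshold is removed and the subspaces compete for the entries. From a random partition, K-SPLITS then splits any fixed number of balanced classes.

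## 1 INTRODUCTION

Alternating between assigning data to models and refitting the models is one of the oldest ways to separate a mixture [2, 3]. For mixtures of regressions, its theory mostly covers two components, or a start that is already near the truth [4–8]. Little is known about the point at which further components defeat the method.

A. Pimentel-Alarcón and D. Pimentel-Alarcón [1] introduced a model in which this point can be located. In their *mixed-features vectors*, each class of entries has its own subspace, and the subspaces are independent. They showed that r + 1 entries per class determine the partition, for any number K of classes. They also proposed an alternating algorithm, K-SPLITS, which with restarts succeeded for every K they tried. The largest value they discuss is K = 6.

We ask whether K-SPLITS has a *critical number of subspaces*, beyond which more data cannot help. We prove three things. (i) With a small threshold the critical number is eight, and equal classes are the worst case. (ii) No nonincreasing reweighting of a subspace's own residuals does better. (iii) Without the threshold, competition between subspaces removes the limit for balanced classes. All three results concern finite data, reused at every iteration.

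## 2 PROBLEM STATEMENT AND FUNDAMENTAL THEORY

Let $U^1,\dots,U^K\in\mathbb R^{d\times r}$ be known bases with rows $u_i^k$, and let $\Omega_1,\dots,\Omega_K$ be an unknown partition of $[d]$. We observe
$$x_i=\langle u_i^k,\theta^k\rangle\qquad (i\in\Omega_k),$$
and want the partition. Class $k$ has *share* $p_k=|\Omega_k|/d$ and *magnitude* $\nu_k=\|\theta^k\|$. Missing entries are simply deleted. We assume the following throughout.

- **A1** The bases have independent $\mathcal N(0,1)$ entries, so their spans are uniform on the Grassmannian. The partition does not depend on them.
- **A2** Given the bases, $(\theta^1,\dots,\theta^K)$ has a density.
- **A3** For some fixed $\eta>0$, every class has $p_k\ge\eta$ and $\eta\le\nu_k\le1/\eta$.

We use **A2** only to ensure that no entry matches two classes exactly. The classes are *$\epsilon$-balanced* if $|p_k-1/K|\le\epsilon$ and $|\nu_k-1|\le\epsilon$ for all $k$.

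K-SPLITS maintains estimates $\vartheta^k$, with residuals $e_i^k=x_i-\langle u_i^k,\vartheta^k\rangle$. Its *random start* sends each entry independently to a uniformly random cluster and fits each cluster by least squares. Given a threshold $\tau$ and a tolerance $\delta\le10^{-6}\eta^5$, it repeats three steps.

1. **Prune.** If for some $k$ at least $\eta d/4$ entries have $|e_i^k|\le\delta$, fit $U^k$ to those entries by least absolute deviations. Output as class $k$ all entries that this fit matches exactly. Delete them and $U^k$, and start afresh.
2. **Assign.** Set $\hat\Omega_k=\{i:|e_i^k|\le\tau\}$.
3. **Estimate.** Replace $\vartheta^k$ by a least-squares fit on $\hat\Omega_k$.

Steps 2 and 3 are the ones displayed in [1]. That paper prunes when possible without fixing a test, so step 1 is our specification. It also lets the clusters take turns so that they do not overlap. We treat that rule in Section 5.

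**Example 1.** *For an entry of class $j$, the residual against $U^k\vartheta$ is Gaussian with standard deviation*
$$s_k=\|\vartheta-\theta^k\|,\qquad s_j=\sqrt{\|\vartheta\|^2+\nu_j^2}\quad(j\ne k).\tag{1}$$
*For small $\tau$, the size of $\hat\Omega_k$ is therefore nearly proportional to $\Phi(\vartheta)=\sum_jp_j/s_j$. This is a Newtonian potential. One mass sits at $\theta^k$, and the others sit above the origin at heights $\nu_j$. With $K$ equal classes of magnitude one,*
$$K\,\Phi(t\theta^k)=\frac1{1-t}+\frac{K-1}{\sqrt{1+t^2}}\qquad(0\le t<1).$$
*This function increases for $K\le8$. For $K=9$ it has a local maximum near $t=0.22$.*

The transition is governed by the constants
$$t_*=\frac{\sqrt{17}-3}{4}=0.2807\ldots,\qquad \Gamma=\frac{(1+t_*^2)^{3/2}}{t_*(1-t_*)^2}=7.715\ldots,\qquad p_*=\frac1{1+\Gamma}=0.1147\ldots$$

*With high probability* will mean with probability at least $1-Ce^{-cd}$ whenever $d\ge Cr$. The constants $C,c$, the iteration bound $T$ and the balance tolerance $\epsilon$ may depend on the fixed parameters of a statement, such as $K,\eta,\delta,\tau,R$. They never depend on $d$ or $r$.

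**Theorem 1.** *Let $K\le8$, $0<\tau\le\delta$ and $R\ge2/\eta$. With high probability, K-SPLITS outputs $\Omega_1,\dots,\Omega_K$ exactly within $T$ iterations. This holds for random starts, and simultaneously for all starts of norm at most $R$.*

The converse applies to a larger family of methods. A *weight of scale $\tau$* is a nonincreasing function $w:[0,\infty)\to[0,1]$ with $w(\tau)\ge1/2$. A *reweighted step* replaces $\vartheta^k$ by the minimizer over $\vartheta$ of
$$\sum_iw(|e_i^k|)\,(x_i-\langle u_i^k,\vartheta\rangle)^2 .$$
Steps 2 and 3 are the case $w=\mathbf 1_{[0,\tau]}$. We measure progress by $a(\vartheta)=\langle\vartheta,\theta^k\rangle/\nu_k^2$, which equals one at the truth.

**Theorem 2.** *Fix $p<p_*$, $\tau>0$ and $R\ge1$. Suppose $p_k\le p$ and $|\nu_j-1|\le\epsilon$ for all $j$. With high probability, every sequence of reweighted steps that starts with $\|\vartheta^k\|\le R$ and $a(\vartheta^k)\le t_*$ satisfies $a(\vartheta^k)\le t_*$ forever. The weights, all of scale $\tau$, may change at each step and may depend arbitrarily on the data.*

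*In particular, if $K\ge9$ and the classes are $\epsilon$-balanced, then with high probability K-SPLITS never outputs a class from any of $e^{cd}$ random starts.*

Theorem 1 needs more than Example 1, because unequal magnitudes create traps even when $K=2$.

**Example 2.** *Take $p_1=0.9$, $\nu_1=1$, $p_2=0.1$ and $\nu_2=0.1$. For class 1, $\Phi(t\theta^1)$ is increasing at $t=0$ and decreasing at $t=0.07$. So a class with 90% of the entries can have a spurious maximum.*

The next two lemmas show that with at most eight classes, some class is always free of traps. It is the one with the largest *strength*
$$q_k=p_k/\nu_k^{\alpha},\qquad\text{where }\ \alpha=\frac{7+\sqrt{17}}4=2.780\ldots$$
Appendix A contains the proofs of all our statements.

**Lemma 1.** *For $0\le t\le1$ and $\lambda>0$,*
$$\frac{t(1-t)^2}{(t^2+\lambda^2)^{3/2}}\le\frac{\lambda^{-\alpha}}{\Gamma},$$
*with equality only at $t=t_*$, $\lambda=1$.*

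**Lemma 2.** *Let $\tau\le\delta$, and suppose $\sum_{j\ne k}q_j\le Sq_k$ for a constant $S<\Gamma e^{-\tau^2/(18\delta^2)}$. With high probability, from every start of norm at most $R$, steps 2 and 3 bring $\vartheta^k$ within $3\delta$ of $\theta^k$ in at most $T$ iterations.*

It follows that the constant $p_*$ in Theorem 2 is sharp.

**Corollary 1.** *Fix $p>p_*$. If $p_k\ge p$, all $|\nu_j-1|\le\epsilon$, and $\tau$ is a small enough constant, then the conclusion of Lemma 2 holds.*

**Remark 1.** *Theorem 2 limits a family of algorithms and does not show that the problem is hard. The trap points in the right direction but is too short, as is typical of regression with Gaussian covariates [18]. A global search along that line is not a reweighted step. The theorem also does not cover the greedy algorithm of [1], which never readmits a discarded entry.*

## 3 RELATED WORK

The closest work is [1], which defines the model and the algorithm and leaves convergence open. Three other lines of work are relevant.

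The first concerns mixed linear regression, where all classes share one subspace. Alternating minimization and EM converge from a good start [4, 5, 8]. From a random start, convergence is known for two symmetric components [6, 7]. For Gaussian mixtures, bad local optima already occur with three components [9]. Other algorithms learn many regressions efficiently [5, 21, 22], so our contribution is not tractability itself. We know of no earlier proof that plain alternation separates arbitrarily many regressions from a random partition, as Theorem 4 shows for independent subspaces.

The second concerns trimmed and reweighted least squares. Global guarantees are available when a minority of the responses is corrupted [10, 12, 13]. Shen and Sanghavi [11] prove local convergence of trimming to one component of a mixture. When errors are *added* independently of the covariates, almost all responses can be corrupted [14], and suitable nonconvex losses have no spurious minima [15]. In a mixed-features vector, foreign entries *replace* the response. This shrinks the fit toward the origin and produces the critical share $p_*$.

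The third supplies our tools. Comparing an algorithm with its infinite-data version is standard [19]. The small-threshold limit of our loss is the objective of mode regression [17]. Electrostatics and Earnshaw's theorem were used to study learning landscapes by Panigrahy, Rahimi, Sachdeva and Zhang [20], and Proposition 2 uses the same idea.

## 4 APPLICATIONS

**Robust Regression.** Take $K=2$, and regard class 2 as outliers distributed like the inlier responses. Steps 2 and 3 are then the inlier refitting used to polish RANSAC estimates [16]. By Corollary 1, refitting alone reaches a small neighborhood of the truth from any bounded start, with up to 88.5% outliers. By Theorem 2, it fails from the least-squares start with 88.6% outliers. So do Huber's and Tukey's weights, and graduated non-convexity [23] with scale bounded below.

The obstruction is present in the loss itself. Call $\psi:[0,\infty)\to\mathbb R$ a *loss* if it is nondecreasing, of polynomial growth, and not constant on $(0,\infty)$. Examples are all positive powers and the count of residuals above a threshold. Put
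$$L_\psi(\vartheta)=\sum_jp_j\,\mathbb E\,\psi(s_j|Z|),\qquad Z\sim\mathcal N(0,1).$$

**Proposition 1.** *If all $\nu_j=1$ and $p_k<p_*$, then for every loss, $L_\psi$ has a local minimizer $t\theta^k$ with $0<t<t_*$.*

**Mixed Linear Regression.** If all classes share one Gaussian basis, then $L_\psi$ has the same form with $s_j=\|\vartheta-\theta^j\|$ for every $j$. The critical number for this landscape is three, so the number eight depends on the independence of the subspaces.

**Proposition 2.** *Suppose the basis is shared. If $K\le3$ and $\psi(y)=\min(y^2,\tau^2)$, every local minimizer of $L_\psi$ is within $\tau$ of some $\theta^j$. If $K\ge4$, the shares are equal, and the $\theta^j$ form a regular simplex, then its center is a strict local minimizer for every loss.*

## 5 SPLITTING WITH COMPETING SUBSPACES

We return to independent subspaces and now give each entry to at most one cluster. Entry $i$ is *eligible* for $k$ if $|e_i^k|\le\tau$. Under the *nearest rule*, it joins the eligible cluster with the smallest absolute residual. Under the *cyclic rule* of [1], clusters take turns. Each takes its best eligible unassigned entry, or passes if it has none.

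### 5.1 SMALL THRESHOLDS

A fraction $O(\tau^2)$ of the entries is contested. This could matter, since their residuals have size $\tau$ and the force that drives the algorithm has size $\tau^3$. However, both rules ignore the signs of the residuals, and the resulting cancellation preserves the critical number.

**Theorem 3.** *Use either rule, with random starts. There is $\tau_0(K,\eta,\delta)>0$ such that for each $0<\tau\le\tau_0$, with high probability:*

*(a) if $K\le8$, K-SPLITS outputs the partition exactly within $T$ iterations;*

*(b) if $K\ge9$ and the classes are $\epsilon$-balanced, it never outputs a class.*

### 5.2 NO THRESHOLD

When $\tau=\infty$, the entries a cluster receives depend on its rivals' residuals, so Theorem 2 does not apply. With balanced classes, the random start places every estimate near $\theta^k/K$. We show that the estimates then grow together and never overshoot.

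**Theorem 4.** *Fix any $K$. Use either rule, with $\tau=\infty$ and random starts. If the classes are $\epsilon$-balanced, then with high probability K-SPLITS outputs the partition exactly within $T$ iterations.*

Thus, for nine or more balanced classes, the same algorithm on the same noiseless data fails with a tight threshold and succeeds with none.

## BROADER IMPACT

Tying the threshold to the noise level can make K-SPLITS fail in a way that tests with few subspaces will not reveal. Our results give the order of the sample size in $r$, but their constants are not optimized, and we make no claim about the small instances simulated in [1]. We leave open the dependence of Theorem 4 on $K$ and its extension to unbalanced classes.

## REFERENCES

[1] A. Pimentel-Alarcón and D. Pimentel-Alarcón, *Mixed-features vectors and subspace splitting*, International Conference on Learning Representations, 2021.

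[2] S. Lloyd, *Least squares quantization in PCM*, IEEE Transactions on Information Theory, 1982.

[3] H. Späth, *Clusterwise linear regression*, Computing, 1979.

[4] X. Yi, C. Caramanis and S. Sanghavi, *Alternating minimization for mixed linear regression*, International Conference on Machine Learning, 2014.

[5] X. Yi, C. Caramanis and S. Sanghavi, *Solving a mixture of many random linear equations by tensor decomposition and alternating minimization*, arXiv:1608.05749, 2016.

[6] J. Kwon, W. Qian, C. Caramanis, Y. Chen and D. Davis, *Global convergence of the EM algorithm for mixtures of two component linear regression*, Conference on Learning Theory, 2019.

[7] K. Chandrasekher, A. Pananjady and C. Thrampoulidis, *Sharp global convergence guarantees for iterative nonconvex optimization with random data*, Annals of Statistics, 2023.

[8] J. Kwon and C. Caramanis, *EM converges for a mixture of many linear regressions*, Artificial Intelligence and Statistics, 2020.

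[9] C. Jin, Y. Zhang, S. Balakrishnan, M. Wainwright and M. Jordan, *Local maxima in the likelihood of Gaussian mixture models*, Advances in Neural Information Processing Systems, 2016.

[10] K. Bhatia, P. Jain and P. Kar, *Robust regression via hard thresholding*, Advances in Neural Information Processing Systems, 2015.

[11] Y. Shen and S. Sanghavi, *Iterative least trimmed squares for mixed linear regression*, Advances in Neural Information Processing Systems, 2019.

[12] B. Mukhoty, G. Gopakumar, P. Jain and P. Kar, *Globally-convergent iteratively reweighted least squares for robust regression problems*, Artificial Intelligence and Statistics, 2019.

[13] L. Peng, C. Kümmerle and R. Vidal, *Global linear and local superlinear convergence of IRLS for non-smooth robust regression*, Advances in Neural Information Processing Systems, 2022.

[14] A. Suggala, K. Bhatia, P. Ravikumar and P. Jain, *Adaptive hard thresholding for near-optimal consistent robust regression*, Conference on Learning Theory, 2019.

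[15] S. Mei, Y. Bai and A. Montanari, *The landscape of empirical risk for nonconvex losses*, Annals of Statistics, 2018.

[16] O. Chum, J. Matas and J. Kittler, *Locally optimized RANSAC*, DAGM Symposium on Pattern Recognition, 2003.

[17] M.-J. Lee, *Mode regression*, Journal of Econometrics, 1989.

[18] D. Brillinger, *A generalized linear model with "Gaussian" regressor variables*, A Festschrift for Erich L. Lehmann, 1983.

[19] S. Balakrishnan, M. Wainwright and B. Yu, *Statistical guarantees for the EM algorithm: from population to sample-based analysis*, Annals of Statistics, 2017.

[20] R. Panigrahy, A. Rahimi, S. Sachdeva and Q. Zhang, *Convergence results for neural networks via electrodynamics*, Innovations in Theoretical Computer Science, 2018.

[21] Y. Li and Y. Liang, *Learning mixtures of linear regressions with nearly optimal complexity*, Conference on Learning Theory, 2018.

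[22] *Learning mixtures of linear regressions in polynomial time*, arXiv:2612.50967.

[23] H. Yang, P. Antonante, V. Tzoumas and L. Carlone, *Graduated non-convexity for robust spatial perception*, IEEE Robotics and Automation Letters, 2020.

[24] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

## A PROOFS

Write $\phi$ for the standard normal density and $z_i=(u_i^1,\dots,u_i^K)\in\mathbb R^{Kr}$. On each class, every residual is a linear form in $z_i$. After a pruning, sums run over the remaining classes and $d$ keeps its original value. The constants in $O(\cdot)$ and $\asymp$ do not depend on $\tau$.

### A.1 Finite data

We use two standard facts about $n$ independent samples [24, Chapters 4 and 8]. For a class of sets of VC dimension $V$, all empirical frequencies are within $\varepsilon$ of their means if $n\ge C_\varepsilon V$. The sample covariance of standard Gaussian vectors in $\mathbb R^V$ is within $\varepsilon$ of the identity under the same condition. Each statement fails with probability at most $2e^{-c_\varepsilon n}$.

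**Lemma 3.** *Fix $N$ and $\varepsilon>0$. With high probability,*
$$\Big|\frac1{|\Omega_j|}\sum_{i\in\Omega_j}\mathbf 1_E(z_i)f(z_i)-\mathbb E[\mathbf 1_Ef]\Big|\le\varepsilon$$
*for all $j$, all Boolean combinations $E$ of $N$ half-spaces, and all $f$ equal to $1$ or to $\langle z,v\rangle\langle z,v'\rangle$ with $v,v'$ unit vectors. Moreover, for some $\varepsilon'>0$ depending only on $\varepsilon$, any $\varepsilon'd$ entries contribute at most $\varepsilon d$ to $\sum_i|f(z_i)|$.*

*Proof.* The sets have VC dimension $O(r)$, which settles $f=1$. By polarization, it remains to treat $f=\langle z,v\rangle^2$. Choose $Y$ with $\mathbb E(f-Y)_+\le\varepsilon$. Since
$$\mathbf 1_E\min(f,Y)=\int_0^Y\mathbf 1_{E\cap\{f>y\}}\,dy,$$
the first fact controls the truncated averages to within $\varepsilon$. Subtracting the truncated average from the average of $f$, which the second fact controls, bounds the average of $(f-Y)_+$ by $3\varepsilon$. Both claims follow, with $\varepsilon'=\varepsilon/Y$, after rescaling $\varepsilon$. □

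Because Lemma 3 is uniform over linear forms, it applies to coefficients and iterates that depend on the data.

**Lemma 4.** *With high probability:*

*(a) whenever the pruning test passes for $k$, it outputs exactly $\Omega_k$;*

*(b) the test passes if $\|\vartheta^k-\theta^k\|\le3\delta$, and fails if all $s_j\ge1/2$;*

*(c) for any fixed $\varepsilon$, a random start is within $\varepsilon$ of $(p_k/\sum_jp_j)\theta^k$.*

*Proof.* (a) Foreign residuals have standard deviation at least $\eta$. By Lemma 3, at most $2\delta d/\eta$ of the selected entries are foreign, so at least $\eta d/8$ belong to $\Omega_k$.

Let $v$ be a unit vector. At most $\eta d/16$ entries of $\Omega_k$ have $|\langle u_i^k,v\rangle|\le\eta/16$. Hence the selected entries of $\Omega_k$ contribute at least $\eta^2d/256$ to $\sum|\langle u_i^k,v\rangle|$. By Cauchy–Schwarz, the foreign ones contribute at most $2d\sqrt{\delta/\eta}<\eta^2d/256$. So $\theta^k$ is the unique least-absolute-deviations fit. By **A2**, it almost surely matches no foreign entry.

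(b) Apply Lemma 3, using $\mathbb P(|Z|\le1/3)>1/4$ and $\mathbb P(|Z|\le2\delta)<\eta/4$.

(c) By Hoeffding's inequality, each cluster receives nearly the same fraction of every class. Condition on the clusters, apply the covariance bound to each intersection of a cluster with a class, and solve the normal equations. A union bound covers the at most $2^K$ possible sets of remaining classes. □

### A.2 One reweighted step

Fix $k$, and rescale the data, the estimate and the weight so that $\nu_k=1$. Take $\vartheta\ne\theta^k$, and let $s_j$ be as in (1). Put $v_k=\vartheta-\theta^k$, and $v_j=\vartheta$ for $j\ne k$. For a weight $w$, define
$$A(s)=\mathbb E\,w(s|Z|),\qquad B(s)=\mathbb E\,Z^2w(s|Z|),\qquad M(s)=\frac{A(s)-B(s)}{s^2}.$$
For $w=\mathbf 1_{[0,\tau]}$, direct integration gives
$$s^3B(s)=\int_{-\tau}^{\tau}y^2\phi(y/s)\,dy,\qquad s^3M(s)=2\tau\phi(\tau/s).\tag{2}$$
Both expressions increase with $s$. For $w\equiv1$ we have $B=1$ and $M=0$. Every weight is a mixture of such indicators, because $w=\int_0^1\mathbf 1\{w>y\}\,dy$. In particular, $M\ge0$ always.

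Set
$$\beta_j=p_jB(s_j),\quad m_j=p_jM(s_j),\quad \beta=\sum_j\beta_j,\quad m=\sum_jm_j,\quad \gamma=\sum_{j\ne k}m_j\nu_j^2 .$$

The reweighted step adds $\hat H^{-1}\hat G$ to $\vartheta$, where
$$\hat G=\frac1d\sum_iw(|e_i^k|)\,e_i^ku_i^k,\qquad \hat H=\frac1d\sum_iw(|e_i^k|)\,u_i^ku_i^{k\top}.$$
On class $j$ we can write $u^k=-e^kv_j/s_j^2+u'$, where $u'$ is independent of $e^k$ and has covariance $I-v_jv_j^\top/s_j^2$. So the expectations of $\hat G$ and $\hat H$, for fixed coefficients, are
$$G=-\sum_j\beta_jv_j,\qquad H=\beta I+\sum_jm_j\,(s_j^2I-v_jv_j^\top)\succeq(\beta+\gamma)I.\tag{3}$$

We call $\vartheta'=\vartheta+H^{-1}G$ the *ideal step*. For bounded $\vartheta$ and weights of scale $\tau$, $\beta$ is bounded below. Lemma 3 and the mixture representation therefore give:

> **(∗)** For any fixed $\varepsilon$, with high probability, the actual step lands within $\varepsilon$ of the ideal step, simultaneously for all $\vartheta$ in a fixed ball and all weights of scale $\tau$.

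Write $\vartheta=a\theta^k+bv$, where $v\perp\theta^k$ is a unit vector and $b\ge0$. (If $r=1$, take $b=0$.) By (3), $\vartheta'=a'\theta^k+b'v$ lies in the same plane. Let $\bar\beta=\beta_k/\beta$ and $\bar m=m_k/m$, with $\bar m=0$ if $m=0$. Both lie in $[0,1]$. Finally, put
$$\mu=m_k(1-a)^2+(m-m_k)a^2,\qquad P=\beta+\gamma+\mu .$$
In this plane,
$$G=-\beta\begin{pmatrix}a-\bar\beta\\ b\end{pmatrix},\qquad H=\begin{pmatrix}\beta+\gamma+mb^2&-mb(a-\bar m)\\-mb(a-\bar m)&P\end{pmatrix}.$$
Let $D$ be the determinant of this matrix, and let $\rho=\beta(\beta+\gamma)/D$.

**Lemma 5.** *We have $0<\rho\le1$. For every $t$,*
$$D(a'-t)=\beta P(\bar\beta-t)+\beta mb^2(\bar m-t)+(D-\beta P-\beta mb^2)(a-t),\tag{4}$$
*and the three coefficients on the right are nonnegative. If $\ell\ge1+|a|$ and $b\le6\ell$, then $|b'|\le6\ell-\rho$.*

*Proof.* Cauchy–Schwarz gives $m^2(a-\bar m)^2\le m\mu$. Hence $D\ge(\beta+\gamma)(P+mb^2)$, which proves $\rho\le1$ and the claim about the coefficients. Inverting $H$ gives (4), and also $b'=(1-\lambda)b$ with
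$$\lambda=\frac\beta D\Big(\beta+\gamma+m\big[b^2+(a-\bar\beta)(a-\bar m)\big]\Big).$$

If $b\ge2\ell$, the square bracket lies between $\frac34b^2$ and $\frac54b^2$. Then $\rho\le\lambda\le\frac54$, so $|b'|\le6\ell\max(1-\rho,\frac14)$. If $b<2\ell$, then $\|\vartheta'-\vartheta\|\le\|G\|/\beta\le\ell+b$, so $|b'|\le5\ell$. Both bounds are at most $6\ell-\rho$. □

### A.3 Eight subspaces

*Proof.* (Lemma 1) For $t>0$, put $\lambda=ty$. The left side times $\lambda^\alpha$ becomes
$$t^{\alpha-2}(1-t)^2\cdot y^\alpha(1+y^2)^{-3/2}.$$
Since $2<\alpha<3$, the two factors have unique maxima, at $t=1-2/\alpha$ and $y^{-2}=3/\alpha-1$. Our $\alpha$ satisfies $1-2/\alpha=t_*$. Using $2t_*^2+3t_*-1=0$, it also satisfies $3/\alpha-1=t_*^2$. So the maximum is at $t=t_*$, $\lambda=1$, where the value is $1/\Gamma$. □

*Proof.* (Lemma 2) We first show that $G\ne0$ at distance at least $3\delta$ from $\theta^k$, measured before rescaling. If $G=0$ at such a point, then (3) gives $\vartheta=t\theta^k$ with $0<t<1$ and
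$$(1-t)\beta_k=t\sum_{j\ne k}\beta_j .$$
By (2), the ratio of $s^3B(s)$ to $\frac23\tau^3\phi(0)$ lies between $e^{-\tau^2/(2s^2)}$ and $1$. With $\lambda_j=\nu_j/\nu_k$, Lemma 1 now yields
$$p_k\,e^{-\tau^2/(18\delta^2)}\le\sum_{j\ne k}p_j\frac{t(1-t)^2}{(t^2+\lambda_j^2)^{3/2}}\le\frac1\Gamma\sum_{j\ne k}p_j\lambda_j^{-\alpha}\le\frac S\Gamma\,p_k .$$
This contradicts the hypothesis on $S$.

The quantity $\|G\|/\tau^3$ is a continuous function of $a$, $b$, $\tau$, the shares and the magnitudes. It extends continuously to $\tau=0$, where the same argument applies. By compactness, $\|G\|\asymp\tau^3$ on any fixed ball with the $3\delta$-neighborhood of $\theta^k$ removed.

Let $L(\vartheta)=\sum_jp_j\,\mathbb E\min(s_j^2Z^2,\tau^2)$. If $e$ and $e'$ are an entry's residuals before and after a step, then
$$\min(e'^2,\tau^2)\le e'^2\,\mathbf 1\{|e|\le\tau\}+\tau^2\,\mathbf 1\{|e|>\tau\}.$$
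Taking expectations gives, for every vector $\xi$,
$$L(\vartheta'+\xi)\le L(\vartheta)-G^\top H^{-1}G+\xi^\top H\xi.\tag{5}$$

On the starting ball, $L$ is bounded away from its supremum $\tau^2\sum_jp_j$, and $L$ tends to that supremum at infinity. So the points with loss at most the initial loss lie in a fixed ball. Since $H\preceq I$, (∗) and (5) show that each step in this ball, taken outside the $3\delta$-neighborhood, lowers $L$ by a fixed positive amount. This can happen only a bounded number of times. □

*Proof.* (Theorem 1) The strongest remaining class satisfies the hypothesis of Lemma 2 with $S=7$, since $\Gamma e^{-1/18}>7.29$. By Lemma 4(b), some pruning test passes within a bounded number of iterations. By Lemma 4(a), it removes exactly one true class. Repeat this at most eight times. Random starts have norm at most $R$ by Lemma 4(c). □

*Proof.* (Corollary 1) We have $\sum_{j\ne k}q_j/q_k\le(1+O(\epsilon))(1-p)/p$, and $(1-p)/p<\Gamma$. So Lemma 2 applies once $\epsilon$ and $\tau$ are small. □

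### A.4 Nine subspaces

*Proof.* (Theorem 2) Write $t=t_*$, and first suppose that all magnitudes equal one. The residuals of class $k$ and of the other classes have standard deviations $s_+$ and $s_-$, where
$$s_+^2=(1-a)^2+b^2,\qquad s_-^2=s_+^2+2a .$$
Put $\Lambda=(1+t^2)^{3/2}/(1-t)^3>3$ and $\tilde B=B+b^2M$. We claim that, for $a\le t$ and every weight,
$$B(s_+)\le\Lambda B(s_-),\qquad \tilde B(s_+)\le\Lambda\tilde B(s_-).\tag{6}$$
Both inequalities are linear in $w$ and are trivial for $w\equiv1$. So take $w=\mathbf 1_{[0,\tau']}$ with $\tau'>0$ arbitrary.

If $0\le a\le t$, then $1\le s_-^2/s_+^2\le1+2t/(1-t)^2=\Lambda^{2/3}$. The monotonicity in (2) gives (6).

If $a<0$, then $s_+>s_-$, and the first inequality holds because $B$ is nonincreasing. By (2), $M$ is nonincreasing for $s\ge\tau'/\sqrt3$, which gives the second inequality when $\tau'\le\sqrt3s_-$. Otherwise,
$$\tilde B(s_-)\ge\mathbb E[Z^2\mathbf 1\{Z^2\le3\}]>\tfrac12,\qquad \tilde B(s_+)\le A(s_+)\le1 .$$
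This proves (6).

Let $\kappa=t(1-p-\Gamma p)$, which is positive because $p<p_*$. Since $(1-t)\Lambda=t\Gamma$, (6) gives
$$\beta(\bar\beta-t)=(1-t)p_kB(s_+)-t(1-p_k)B(s_-)\le-\kappa B(s_-).$$
The same computation with $\tilde B\ge B$ gives
$$\beta(\bar\beta-t)+mb^2(\bar m-t)\le-\kappa B(s_-).$$
Multiply these two bounds by $P-\beta$ and $\beta$, add them, and substitute into (4). Because $a\le t$ and $\beta\le\Lambda B(s_-)$, we obtain
$$a'\le t-\frac{\kappa PB(s_-)}{D}\le t-\frac\kappa\Lambda\,\rho.\tag{7}$$

Now let $\ell=1+2R$, and consider the cylinder
$$\mathcal Z=\{-2R\le a\le t,\ \ b\le6\ell\},$$
which contains all permitted starts. For $\vartheta\in\mathcal Z$, identity (4) at $-2R$ gives $a'\ge-2R+\rho$. Together with (7) and Lemma 5, this places the ideal step inside $\mathcal Z$, at a distance from the boundary of at least a constant times $\rho$. Since $D\le1$, we have $\rho\ge\beta^2$, which is bounded below uniformly over $\mathcal Z$ and over weights of scale $\tau$.

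For $s\ge1/2$, the functions $A$ and $B$ are Lipschitz uniformly in $w$, as one sees by differentiating the Gaussian density. So changing the magnitudes by a small $\epsilon$ uses up at most half of this margin. By (∗), the sampling error uses up less than the other half. Hence no actual step leaves $\mathcal Z$.

For the last claim, $1/9<p_*$, so the argument applies to every class. Lemma 4(c) and a union bound place $e^{cd}$ random starts in the cylinders, after decreasing $c$. There all $s_j\ge1/2$, so by Lemma 4(b) no pruning test passes. □

### A.5 General losses

Let $h(s)=\mathbb E\,\psi(s|Z|)$. Differentiating the tail-integral formula for $h$ gives
$$g(s):=s^2h'(s)=2\int_{(0,\infty)}y\,\phi(y/s)\,d\psi(y).$$
Thus $g>0$ and $g'>0$. The latter says that $h''>-2h'/s$.

*Proof.* (Proposition 1) Since $h'>0$, $L_\psi$ increases with $b$. Along the line $t\theta^k$, its derivative is
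$$-\frac{p_k\,g(1-t)}{(1-t)^2}+\frac{(1-p_k)\,t\,g(\sqrt{1+t^2})}{(1+t^2)^{3/2}} .$$
This is negative at $0$. It is positive at $t_*$, because $g$ increases and $1-p_k>\Gamma p_k$. A minimizer over $[0,t_*]$ is therefore interior, and it is a local minimizer in $\mathbb R^r$. □

*Proof.* (Proposition 2) The Hessian of $h(\|\vartheta-\theta^j\|)$ has radial eigenvalue $h''$, and its other eigenvalues equal $h'/s$.

For the truncated square, $d\psi$ is supported on $[0,\tau]$, so $g'\le\tau^2g/s^3$. Equivalently, $h''\le(\tau^2/s^2-2)h'/s$. Every critical point lies in the convex hull of the $\theta^j$, which has dimension at most two when $K\le3$. If all $s_j>\tau$, the Laplacian along the affine hull is at most $\sum_jp_j(h''(s_j)+h'(s_j)/s_j)<0$. This excludes a local minimum.

At the center of a regular simplex, the gradient vanishes by symmetry. The Hessian equals $h'/s$ orthogonally to the simplex and $(h''+(K-2)h'/s)/(K-1)$ along it. Both are positive when $K\ge4$. □

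### A.6 Competing subspaces

When only one class remains, the random start is exact. We therefore assume that at least two remain, and write $K$ for their number.

**Lemma 6.** *Fix $R$, and let $\tau$ be small. With high probability, whenever all $\|\vartheta^j\|$ and $\|\vartheta^j-\theta^j\|$ lie in $[1/R,R]$, a step under either rule lands within $O(\tau^3)$ of the ideal step for $w=\mathbf 1_{[0,\tau]}$.*

*Proof.* On class $j$, the residual vector $e=(e^1,\dots,e^K)$ is Gaussian. Its covariance has bounded trace, and its determinant is $\|\vartheta^j-\theta^j\|^2\prod_{j'\ne j}\|\vartheta^{j'}\|^2$. So its eigenvalues are bounded above and below.

Let $\mathcal I$ be the set of entries eligible for $k$ but assigned elsewhere. They all lie in
$$E=\{|e^k|\le\tau,\ \ \min_{j\ne k}|e^j|\le\tau\}.$$
For unit $v$, we have $\mathbb E[\langle u^k,v\rangle^2\mathbf 1_E]=O(\tau^2)$. By Lemma 3, removing $\mathcal I$ changes $\hat H$ by $O(\tau^2)$.

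To treat $\hat G$, we use a monotonicity property. Suppose $i\in\mathcal I$, $|e_{i'}^k|>|e_i^k|$, and $|e_{i'}^j|<|e_i^j|$ for all $j\ne k$. Then $i'\notin\hat\Omega_k$. This is immediate for the nearest rule. Under the cyclic rule, the cluster that took $i$ preferred $i'$, so $i'$ was taken earlier. At that time $i$ was still available, so cluster $k$ did not take $i'$.

Divide a box $[0,Y)^K$ of absolute residuals into half-open cubes of side $h$. Call a cube *mixed* if it contains entries of both $\mathcal I$ and $\hat\Omega_k$. Consider the diagonals along which coordinate $k$ increases and all others decrease. By monotonicity, each contains at most one mixed cube. So the mixed cubes have total volume at most $KY^{K-1}h$. Choose $Y$ large and then $h$ small. By Lemma 3, the entries in mixed cubes or outside the box then contribute $O(\tau^4)$ to $\hat G$.

The remaining entries of $\mathcal I$ are exactly those in a set $E'$, the intersection of $E$ with a union of cubes. By Lemma 3, their contribution from class $j$ is within $O(\tau^4)$ of
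$$p_j\int_{E'}e^k\,F(e)\,de,$$
where $F(e)$ is $\mathbb E[u^k\mid e]$ times the density of $e$. The set $E'$ is invariant under $e^k\mapsto-e^k$, so only the part of $F$ that is odd in $e^k$ contributes. That part is $O(|e^k|\exp(-c\|e\|^2))$ on $E$. Hence the integral is $O(\tau^4)$.

By (2) and (3), the eigenvalues of $H$ are $\asymp\tau$, and $\|G\|=O(\tau^3)$. Changing $H$ by $O(\tau^2)$ and $G$ by $O(\tau^4)$ therefore changes $H^{-1}G$ by $O(\tau^3)$. □

*Proof.* (Theorem 3) Until a pruning occurs, every estimate is at distance at least $3\delta$ from its target. At such points with $0\le a\le2$ and $b\le18$, (2) gives $\beta_j\asymp\tau^3$, $m_j\asymp\tau$ and $\rho\asymp\tau^2$. Thus $\bar\beta,\bar m\ge2t_1$ for some constant $t_1\in(0,\eta/2)$ that does not depend on $\tau$.

For each class, consider the cylinder $\{t_1\le a\le2,\ b\le18\}$. It contains the random start. By (4) and Lemma 5 with $\ell=3$,
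$$t_1+t_1\rho\le a'\le2-\rho,\qquad |b'|\le18-\rho .$$
These margins have order $\tau^2$, while the error in Lemma 6 is $O(\tau^3)$. So for small $\tau$ all estimates stay in their cylinders until a pruning, and Lemma 6 continues to apply.

(a) For the strongest class, the proof of Lemma 2 gives $G^\top H^{-1}G\asymp\tau^5$. The error term in (5) is $O(\tau^7)$. Hence $L$ drops by a fixed amount at each step, and a pruning occurs in bounded time. Conclude as in Theorem 1.

(b) Replace the upper end $2$ by $t_*$. By (7), the margin there also has order $\tau^2$, provided $\epsilon$ is small. The random start has $a\approx1/K<t_*$. So the estimates never leave the shorter cylinders, where no pruning test passes. □

*Proof.* (Theorem 4) *Step 1: the ideal iteration.* Suppose first that the classes are exactly balanced, that $\vartheta^k=a\theta^k$ for all $k$ with $0<a<1$, and that averages are replaced by expectations. Use the nearest rule.

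The variables $\zeta_k=\langle u^k,\theta^k\rangle$ are independent standard normals, and $x$ is one of them, chosen uniformly. The entry joins cluster $J=\arg\min_k|x-a\zeta_k|$. The components of $u^k$ orthogonal to $\theta^k$ are independent of all these variables. By symmetry, the next estimates are therefore $f(a)\theta^k$, where
$$f(a)=\frac{\mathbb E[x\zeta_J]}{\mathbb E[\zeta_J^2]} .$$
The function $f$ is continuous. We claim that $a<f(a)<1$.

Since $|x-a\zeta_J|\le(1-a)|x|$, we have $\zeta_J/x\ge1$. The inequality is strict with positive probability, so $f(a)<1$.

For the other bound, let $\mathcal L(a)=\mathbb E(x-a\zeta_J)^2$. Then $\mathcal L'(a)=-2\,\mathbb E[\zeta_J(x-a\zeta_J)]$, so it suffices to show that $\mathcal L'(a)<0$. Put $n=K-1$ and
$$\Pi_\lambda(y)=\mathbb P(|Z-y|\le\lambda y)=y\int_{1-\lambda}^{1+\lambda}\phi(sy)\,ds .$$
Given $x$, the ratio $|x-a\zeta_J|/|x|$ is at most $1-a$. It exceeds $\lambda<1-a$ with probability $(1-\Pi_\lambda(|x|/a))^n$. Therefore
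$$\mathcal L(a)=\int_0^{1-a}2\lambda\;\mathbb E\big[x^2(1-\Pi_\lambda(|x|/a))^n\big]\,d\lambda .$$
The upper limit contributes a strictly negative term to $\mathcal L'(a)$. The derivative in $a$ of the inner expectation is
$$2na^2\int_0^\infty y^3\phi(ay)\,(1-\Pi_\lambda(y))^{n-1}\,\Pi_\lambda'(y)\,dy.\tag{8}$$

Define $\Psi(v)=\int_0^vs(1-s)^{n-1}ds\ge0$ and
$$W(y)=\frac{y^3\phi(ay)}{\Pi_\lambda(y)}=\frac{y^2}{\int_{1-\lambda}^{1+\lambda}e^{-(s^2-a^2)y^2/2}\,ds}.$$
The function $W$ is increasing, because $s\ge1-\lambda\ge a$ throughout the integral. Integration by parts shows that the integral in (8) equals
$$\int_0^\infty W\,d\Psi(\Pi_\lambda)=-\int_0^\infty\Psi(\Pi_\lambda)\,dW\le0 .$$
The boundary terms vanish since $\Psi(\Pi_\lambda)W\le y^3\phi(ay)$. This proves the claim.

Consequently the sequence $a_0=1/K$, $a_{t+1}=f(a_t)$ increases to $1$. Fix $T$ with $1-a_T<\delta$.

*Step 2: finite data.* Below, $o(1)$ denotes a quantity that tends to zero with $\epsilon$, with the error in Lemma 3, and with $\max_k\|\vartheta^k-a_t\theta^k\|$, uniformly in $d$ and $r$.

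Ties have probability zero in Step 1. So by Lemma 3, the actual nearest assignment and the one computed from $a_t$ and the unit vectors $\theta^k/\nu_k$ differ on $o(d)$ entries. These entries contribute $o(d)$ to the normal equations, whose limiting matrix is positive definite. Thus the next estimates are $a_{t+1}\theta^k+o(1)$.

Start from Lemma 4(c) and apply this $T$ times. By Lemma 4(a) and (b), a true class is pruned by iteration $T$. The remaining classes are again nearly balanced, so induction on $K$ finishes the proof for the nearest rule.

*Step 3: the cyclic rule.* It suffices to show that, at each of these iterations, the two rules disagree on $o(d)$ entries. Call such entries *misplaced*.

The limiting law of $(|e^1|,\dots,|e^K|)$ is exchangeable. It has a positive continuous density and bounded two-dimensional marginal densities. Let $F(y)$ be the probability that the first coordinate is the smallest and is at most $y$. For fixed $Y$, we have $F'\ge c_1>0$ on $[0,Y]$.

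At any turn, let $y_k$ be the smallest $|e_i^k|$ among unassigned entries, and let $\omega d$ be the number of entries misplaced so far. Every entry with $|e_i^k|<y_k$ has been assigned, and every entry in cluster $k$ has $|e_i^k|\le y_k$. So the size of cluster $k$ is within $(\omega+o(1))d$ of $F(y_k)d$. Cluster sizes differ by at most one, and hence
$$F(\max_ky_k)-F(\min_ky_k)\le2\omega+o(1).\tag{9}$$

Divide $[0,Y)$ into intervals of length $h$, and group the turns into stages according to the interval that contains $\max_ky_k$. Suppose that $\omega=o(1)$ at the start of a stage. By (9), and because each $y_k$ is nondecreasing, all the $y_k$ stay in an interval of length $h+o(1)$ during that stage. Let $\Delta$ be their largest spread in the stage.

If cluster $k$ takes an entry that is nearer to $j$, then $y_j\le|e_i^j|\le|e_i^k|=y_k$. So two of that entry's absolute residuals lie in the interval and are within $\Delta$ of each other. By Lemma 3, the stage misplaces at most $(C_1h\Delta+o(1))d$ entries, where $C_1$ does not depend on $h$. Now (9) gives
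$$c_1\Delta\le2C_1h\Delta+o(1).$$
With $h<c_1/(4C_1)$, this forces $\Delta=o(1)$. So $\omega=o(1)$ still holds at the end of the stage.

After the finitely many stages, at most $(1-KF(Y)+o(1))d$ entries remain unassigned. Since $KF(Y)\to1$ as $Y\to\infty$, only $o(d)$ entries are misplaced in all. □
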